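# CENTERED GUIDANCE WITH SHARED PARAMETERS: THE EXACT CONDITION FOR VALUE CONVERGENCE

Claude

*Autonomous unpublished manuscript*

## Abstract

Action values that share parameters can diverge under Q-learning. COMPASS adds a loss that matches centered action values to fixed scores, and its convergence theorem covers tables updated with population targets. We determine exactly when that theorem survives linear parameter sharing. A scalar recursion in the horizon, action count, exploration level, stage weights, and guidance weight gives a critical discount. Below it, exact guidance yields exponential convergence to $Q^*$ for every nondegenerate feature map that represents $Q^*$. Above it, an example with one parameter diverges. In undiscounted episodes with $H$ stages and $m$ actions, the critical guidance weight is asymptotic to $mH^2/\pi^2$. In continuing tasks it equals $m\gamma^2/(2(1-\gamma))$. Neither threshold requires a condition on the behavior policy. For imperfect scores, we characterize the schedules that always recover $Q^*$ and find the sharp bias of persistent guidance. We also prove convergence from sampled episodes for wide neural networks, without projections or target networks. The original theorem is a special case.

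## 1 Introduction

A value learner may have scores that compare actions but say little about the return level. COMPASS (Anonymous, 2026) uses such scores by centering them over actions and matching them to the centered Q-values. Its main theorem concerns the tabular flow

$$\dot Q=BQ-Q-\beta(t)\,C\psi_\delta(C(Q-T)), \tag{1}$$

where $B$ is the Bellman operator, $C$ centers over actions, $\psi_\delta$ is the Huber derivative, and $T$ holds the scores. For finite horizons and bounded $\beta\ge0$, the theorem makes two claims. If $CT=CQ^*$, then $Q^*$ is globally asymptotically stable. If $\beta(t)\to0$, then $Q(t)\to Q^*$ for every $T$. The authors list the tabular representation, the population targets, and the absence of a neural guarantee as limitations.

The first of these limitations changes the answer. Take two stages, $\gamma=1$, and one parameter $\theta$. The first state has a single action with reward $-1$ and estimate $\theta$. The second has two actions with rewards $1/2$ and $2$ and estimates $\theta/2$ and $2\theta$. Replay always takes the first of them. Then $\theta=1$ represents $Q^*$, and exact quadratic guidance gives

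$$\dot\theta=\left(\tfrac34-\tfrac{9}{16}\beta\right)(\theta-1)\qquad(\theta\ge0).$$

Learning diverges at $\beta=1$ although the scores are perfect. It becomes stable once $\beta>4/3$.

The stabilization has a general cause. Q-learning corrects the action it replays but bootstraps from the action it ranks highest. Centered guidance penalizes the difference between these two errors. When the penalty is strong enough, what remains behaves like on-policy temporal-difference (TD) learning.

We compute how strong it must be. The same calculation gives the exact worst-case convergence rate, decides when guidance may be withdrawn, and supplies the inequality needed for sampled and neural training.

## 2 Related Work

**Value guidance.** The centered loss and Eq. (1) are due to Anonymous (2026). Golowich & Moitra (2022) use predicted Q-values to improve tabular regret. Lee (2026) and Saha et al. (2026) analyze tabular updates that separate state values from advantages. Piché et al. (2023) replace target networks by an uncentered penalty in function space. Eysenbach et al. (2023) show, for a different penalty, that regularizing a critic can turn off-policy backups into backups of the behavior policy. That observation is the closest precursor of our mechanism.

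**Linear Q-learning.** Divergence is classical (Baird, 1995), and our example adapts the $\theta\to2\theta$ construction of Tsitsiklis & Van Roy (1996). Our proofs build on the monotonicity argument of Tsitsiklis & Van Roy (1997), which Melo et al. (2008) and Chen et al. (2022) carried over to Q-learning. The latter assume that $\gamma^2\,\mathbb E\max_aQ_\theta(s,a)^2<\mathbb E\,Q_\theta(s,a)^2$ for $\theta\ne0$. Requiring this for all features forces $\gamma^2<1/m$. At zero guidance our sufficient condition is a stage-weighted form of theirs. Positive guidance removes the restriction on the discount.

Lee & Lim (2026) give an instance-specific certificate through a joint spectral radius. Meyn (2024) and Liu et al. (2025) prove boundedness under particular softmax behavior policies. Other convergent methods use ridge penalties or target networks (Zhang et al., 2021; Lim & Lee, 2024; Yang et al., 2026). Our threshold is independent of the features, and the penalty does not act on the value level. Stabilization by reweighting data appears in Kolter (2011) and Sutton et al. (2016).

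**Neural Q-learning.** Cai et al. (2019) and Xu & Gu (2020) use projections and a condition on the behavior policy similar to the one above. Sirignano & Spiliopoulos (2022) treat finite horizons at infinite width, with separate output weights for each stage. Our network shares both layers across stages. Its analysis uses lazy training (Jacot et al., 2018; Chizat et al., 2019) and the inverse-kernel Lyapunov function that Agazzi & Lu (2022) applied to on-policy TD.

## 3 Problem Setup

The MDP has $H\ge2$ stages with disjoint finite state sets $\mathcal S_0,\dots,\mathcal S_{H-1}$. Each state has at most $m$ legal actions, where $m\ge2$. Rewards are bounded, $0<\gamma\le1$, and terminal values vanish. Write $V_Q(s)=\max_aQ(s,a)$ and $BQ=r+\gamma PV_Q$. The operator $C$ subtracts the mean over $\mathcal A(s)$, and $\operatorname{Var}_s(x)=|\mathcal A(s)|^{-1}\sum_a(Cx)(s,a)^2$.

A replay measure assigns masses $d(s,a)\ge0$, with $d(s)=\sum_ad(s,a)$. For $\varepsilon\in[0,1]$, call it *$\varepsilon$-admissible* if, at all nonterminal states,

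$$\sum_{s,a}d(s,a)P(s'\mid s,a)\le d(s'),\qquad d(s,a)\ge\frac{\varepsilon\,d(s)}{|\mathcal A(s)|}. \tag{2}$$

A policy is *$\varepsilon$-exploring* if it always gives each legal action probability at least $\varepsilon/|\mathcal A(s)|$. The occupancy measures of such policies, and their mixtures, satisfy (2). The case $\varepsilon=0$ includes every policy.

Stage $h$ receives a loss weight $w_h>0$, and $w(s)=w_h$ for $s\in\mathcal S_h$. Ordinary replay has equal weights. For $b\ge0$, define

$$\|x\|_d^2=\sum_{s,a}w(s)d(s,a)x(s,a)^2,\qquad |x|_C^2=\sum_sw(s)d(s)\operatorname{Var}_s(x),$$

$$N_b(x)^2=\|x\|_d^2+b|x|_C^2.$$

Unmarked norms and inner products are Euclidean.

## 4 Method

### 4.1 The guided update

Let $\psi_\delta$ clip each coordinate to $[-\delta,\delta]$, with $\delta=\infty$ giving the quadratic loss. Put $G_\beta=G_0+\beta\Gamma$, where

$$G_0(Q)(s,a)=w(s)d(s,a)(Q-BQ)(s,a),$$

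$$\Gamma(Q)(s,a)=\frac{w(s)d(s)}{|\mathcal A(s)|}\,[C\psi_\delta(C(Q-T))](s,a).$$

For a model $Q_\theta$ with Jacobian $J_\theta$, descent on the COMPASS objective with detached targets is

$$\dot\theta=-J_\theta^\top G_{\beta(t)}(Q_\theta). \tag{3}$$

Schedules are nonnegative and locally integrable. The sampled update is

$$\theta_{n+1}=\theta_n-\eta_nJ_{\theta_n}^\top\widehat G_n. \tag{4}$$

Here $\widehat G_n$ is $G_{\beta_n}(Q_{\theta_n})$, with $d$ replaced by the visit indicators of a fresh episode and $BQ$ by the observed target $r_h+\gamma V_Q(s_{h+1})$.

A *linear instance* consists of an MDP, an $\varepsilon$-admissible $d$, and a model $Q_\theta(s,a)=\phi(s,a)^\top\theta$. Eq. (3) then has a unique global solution, since $G_0$ and $\Gamma$ are Lipschitz. The instance is *realizable* if $Q^*=Q_{\theta^*}$ for some $\theta^*$. Set

$$\lambda_b=\min_{\|\theta\|=1}N_b(Q_\theta)^2,\qquad L=\max_{s,a}\|(C\phi)(s,a)\|.$$

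### 4.2 The critical discount

Fix a guidance level $b\ge0$, always with $b+\varepsilon>0$. Let $q=\varepsilon+m(1-\varepsilon)$ and

$$R_b(k)=\frac1{b+k\varepsilon}\left[m+\frac{b\,(b+kq)}{k\,(b+k\varepsilon q)}\right],\qquad k>0. \tag{5}$$

This equals $1/k+2m/b$ when $\varepsilon=0$, and $m/(k\varepsilon)$ when $b=0$. For a trial discount $g>0$, run the recursion

$$k_{H-1}=1,\qquad k_h=1-\frac{g^2w_h}{4w_{h+1}}R_b(k_{h+1}). \tag{6}$$

Call $g$ *feasible* if every $k_h$ is positive. Appendix A.1 shows that the feasible values form a bounded interval $(0,\gamma_c(b))$. The endpoint $\gamma_c(b)$ may exceed one. Define the *stability margin*

$$\alpha_b=1-\gamma/\gamma_c(b).$$

It does not depend on the states, rewards, transitions, features, or scores.

## 5 Theoretical Analysis

We treat stability first, then persistent bias, and finally sampled training. All proofs are in Appendix A.

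### 5.1 When guidance stabilizes shared parameters

**Theorem 1 (Exact condition for value convergence).** Fix $H,m,\gamma,\varepsilon,w$, and consider Eq. (3) on realizable linear instances.

(i) *Exact guidance.* Suppose $\alpha_b>0$, $CT=CQ^*$, and $\beta(t)\ge b\max\{1,L\|\theta(0)-\theta^*\|/\delta\}$ for all $t$. Then

$$\|\theta(t)-\theta^*\|\le e^{-\alpha_b\lambda_bt}\,\|\theta(0)-\theta^*\|. \tag{7}$$

(ii) *Sharpness.* Whatever the sign of $\alpha_b$, there is a deterministic instance with one parameter and $\lambda_b>0$ on which (7) is an equality for $\delta=\infty$, $\beta\equiv b$, exact guidance, and every $\theta(0)\ge\theta^*$.

(iii) *Imperfect guidance.* Let $\varepsilon>0$ and $\delta\in(0,\infty]$. A schedule gives $\theta(t)\to\theta^*$ for every instance with $\lambda_0>0$, every $T$, and every initialization if and only if

$$\alpha_0>0\qquad\text{and}\qquad\int_t^{t+1}\beta(\tau)\,d\tau\to0.$$

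For the quadratic loss, $\alpha_b>0$ is thus necessary and sufficient for global asymptotic stability on all instances with $\lambda_b>0$. When $\alpha_0\le0<\alpha_b$, exact guidance can stabilize every such instance, but no schedule makes imperfect guidance harmless. The factor $1/\delta$ and the dependence on the initial error in (i) are needed when $\alpha_0<0$ (Appendix A.2).

**Recovering the tabular theorem.** Take $\varepsilon=1$, and choose $d(s)>0$ stage by stage so that (2) holds. Let $w_h=(2m)^h$, which gives $\alpha_0>0$ by Corollary 3 below. With one-hot features scaled by $(w(s)d(s,a))^{-1/2}$, Eq. (3) is exactly Eq. (1). Part (i) with $b=0$ and part (iii) give both claims of the COMPASS theorem, and they also allow unbounded schedules.

### 5.2 How much guidance is needed

**Corollary 1 (Ordinary replay).** For equal stage weights and $\varepsilon=0$, we have $\alpha_b>0$ exactly when $b>\beta_c$, where

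$$\frac{m\gamma^2}{2\left(1-\gamma\cos\frac{\pi}{H}\right)}\le\beta_c\le\frac{m\gamma^2}{2\left(1-\gamma\cos\frac{\pi}{H+1}\right)}.$$

At $\gamma=1$, this gives $\beta_c\sim mH^2/\pi^2$. Long horizons are governed by the quantity

$$\gamma_\infty(b)=\max_{0<k<1}2\sqrt{(1-k)/R_b(k)}.$$

**Corollary 2 (Continuing tasks).** Consider finite MDPs without stages, with $\gamma<1$, $w\equiv1$, and $d$ satisfying (2), as the stationary distribution of an $\varepsilon$-exploring policy does. Theorem 1(i) and Theorem 2(i) below hold with $\alpha_b=1-\gamma/\gamma_\infty(b)$. If this margin is negative, some realizable instance diverges under exact quadratic guidance of weight $b$. For $\varepsilon=0$, the margin has the sign of

$$b-\frac{m\gamma^2}{2(1-\gamma)}.$$

Stability can also be obtained by weighting late stages more heavily, at the price of slow learning in early stages. Guidance reduces that price by a computable amount.

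**Corollary 3 (Guidance versus reweighting).** The weights $w_h=\rho^h$ give $\gamma_c(b)>\sqrt\rho\,\gamma_\infty(b)$, and $\gamma_\infty(0)=\sqrt{\varepsilon/m}$. Over all weights with $\alpha_b>0$,

$$\inf\frac{w_{H-1}}{w_0}=\frac{\gamma^2R_b(1)}4\left(\frac{\gamma}{\gamma_\infty(b)}\right)^{2(H-2)}. \tag{8}$$

For $b=0$, this equals $\frac14(\gamma^2m/\varepsilon)^{H-1}$. For $b=mH$ and any $\varepsilon$, the weights $w_h=(1+1/H)^{2h}$ have ratio below $e^2$ and give $\alpha_b\ge1/(2H+2)$.

Guidance that grows linearly with the horizon therefore replaces an exponential spread of weights by a constant one.

### 5.3 What persistent imperfect guidance costs

**Theorem 2 (Equilibrium and bias).** Let $\delta=\infty$, $\beta\equiv b$, $\alpha_b>0$, and $\lambda_b>0$. Let $T$ be arbitrary.

(i) Eq. (3) has a unique equilibrium $\theta_b$, whether or not the instance is realizable. Bound (7) holds with $\theta_b$ in place of $\theta^*$, and

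$$N_b(Q_{\theta_b}-Q^*)\le\Big(1+\frac3{\alpha_b}\Big)\min_\theta N_b(Q_\theta-Q^*)+\frac{\sqrt b}{\alpha_b}\,|T-Q^*|_C.$$

(ii) If the instance is realizable and $\alpha_{b_c}=0$ for some $b_c<b$, then

$$|Q_{\theta_b}-Q^*|_C\le\frac{b}{b-b_c}\,|T-Q^*|_C.$$

Some instance attains equality with both sides positive.

At a single tabular state, COMPASS finds that gap errors in the scores are damped by the factor $\beta/(1+\beta)$. With shared parameters they can be amplified, without bound as $b\downarrow b_c>0$.

Part (i) also applies when no advice is available and $T=0$. With one-hot features and $d(s,a)>0$ everywhere, the greedy policy of that equilibrium is at least as good as the behavior policy $d(s,a)/d(s)$ (Appendix A.4).

### 5.4 From population targets to sampled neural training

In this subsection, episode $n$ follows an $\varepsilon$-exploring policy that may depend on the whole past. Let $d_n$ be its occupancy measure and $N_{b,n}$ the corresponding seminorm.

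**Theorem 3 (Sampled linear training).** Consider Eq. (4) for a realizable linear model with $\|\phi\|\le1$, $\sum_hw_h=1$, $\delta=\infty$, $\beta_n\equiv b$, and $\alpha_b>0$. Suppose $|r_h+\gamma V^*(s_{h+1})-Q^*(s_h,a_h)|\le\sigma$ almost surely and $\operatorname{Var}_s(T-Q^*)\le\zeta^2$ for all $s$. For a constant step $0<\eta\le\alpha_b/[4(2+\sqrt{1+b})^2]$,

$$\frac1n\sum_{j<n}\mathbb E\,N_{b,j}(Q_{\theta_j}-Q^*)^2\le\frac{\|\theta_0-\theta^*\|^2}{\alpha_b\eta n}+\frac{2\eta(\sigma+b\zeta)^2}{\alpha_b}+\frac{2b\zeta^2}{\alpha_b^2}.$$

No coverage constant or feature eigenvalue appears.

For the neural result, encode the states by distinct vectors $\xi_s$ whose first coordinate is one, and label the actions within $\{1,\dots,m\}$. Let

$$Q_\theta(s,a)=\frac1{\sqrt M}\sum_{i=1}^Mo_{ia}\tanh(\omega_i^\top\xi_s).$$

All entries of $\theta=(o,\omega)$ start as independent standard Gaussians, and all are trained.

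**Theorem 4 (Sampled neural training).** Assume $d_n(s)\ge d_{\min}>0$ for all $n$ and $s$, and assume one of the following.

(a) $\delta=\infty$, $\beta_n\equiv b$, $\alpha_b>0$, and $CT=CQ^*$. Put $Q^\dagger=Q^*$.

(b) $\delta=\infty$, $\beta_n\equiv b$, $\alpha_b>0$, $T$ is arbitrary, and $d_n\equiv d$. Let $Q^\dagger$ be the unique zero of $G_b$.

(c) $\varepsilon>0$, $\alpha_0>0$, $T$ and $\delta$ are arbitrary, and $\beta_n=O(n^{-1/2})$. Put $Q^\dagger=Q^*$.

There are steps $\eta_n=\bar\eta/(n+n_0)$ with the following property. For every $p_0>0$ there is $c_0$ such that, for all sufficiently large $M$, we have $Q_{\theta_n}\to Q^\dagger$ on an event $E$ of probability at least $1-p_0$, and

$$\mathbb E\big[\mathbf 1_E\|Q_{\theta_n}-Q^\dagger\|^2\big]\le c_0/(n+1).$$

When $\varepsilon>0$, the coverage assumption holds once unreachable states are deleted. Cases (a) and (c) therefore include $\varepsilon$-greedy control by the network itself.

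## 6 Conclusion, Limitations, and Future Work

**Conclusion.** Under parameter sharing, the guidance weight can decide whether value learning converges at all. Recursion (6) gives the exact worst-case boundary for linear models. The same condition suffices for wide networks trained on sampled episodes.

**Limitations.** The thresholds are worst-case. For $m=284$, $H=9$, and $\gamma=1$, Corollary 1 gives a weight between 2300 and 3000, so it does not certify the weight of one used in the COMPASS experiments. Theorem 4 concerns finite state spaces in the lazy regime, and we do not prove its condition necessary for that architecture. Double Q-learning and lagged targets are not analyzed.

**Future work.** State-dependent guidance weights might achieve stability with less bias. It is also open whether the threshold can be lowered when behavior is tied to the current greedy policy.

## A Theory Details

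Appendix A.1 proves the basic inequality and constructs its equality case. Appendix A.2 proves Theorem 1, and Appendix A.3 its corollaries. Appendix A.4 treats persistent guidance, and Appendix A.5 treats sampled training.

### A.1 The stability inequality

**Lemma 1 (One state).** Let $1\le n\le m$, let $p$ be a probability vector with $p_a\ge\varepsilon/n$, and let $k>0$. Every $x\in\mathbb R^n$ satisfies

$$\|x\|_\infty^2\le R_b(k)\Big(k\sum_ap_ax_a^2+b\operatorname{Var}(x)\Big).$$

For $n=m$ and $p^\circ=(\varepsilon/m)\mathbf 1+(1-\varepsilon)e_1$, equality holds at a nonconstant $v(k)\in[0,1]^m$ with maximum one. Moreover, $R_b(k)>1/k$, and $R_b(k)$ is nonincreasing in $k$ and $\varepsilon$.

*Proof.* First let $n=m$. Relabel so that $|x_1|$ is smallest and $|x_2|$ is largest. Replacing $p$ by $p^\circ$ cannot increase $\sum_ap_ax_a^2$. The bracket is therefore at least $x^\top Sx$, where

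$$mS=\operatorname{diag}(D_1,D,\dots,D)-\tfrac bm\mathbf 1\mathbf 1^\top,\qquad D_1=b+kq,\quad D=b+k\varepsilon.$$

Since $(m-1)\varepsilon+q=m$,

$$\Delta:=m-\frac b{D_1}-\frac{(m-1)b}{D}=\frac{mk(b+k\varepsilon q)}{DD_1}>0.$$

Thus $S$ is positive definite, and the Sherman–Morrison formula gives

$$(S^{-1})_{22}=\frac mD+\frac{mb}{D^2\Delta}=R_b(k).$$

Cauchy–Schwarz yields $x_2^2\le(S^{-1})_{22}\,x^\top Sx$, with equality at the minimizer of $x^\top Sx$ subject to $x_2=1$. Clipping to $[0,1]$ increases neither squares nor pairwise differences, so this minimizer lies in $[0,1]^m$.

Hence $R_b(k)$ is the best constant, which proves both monotonicity claims. Comparison with $\varepsilon=1$ gives $R_b(k)\ge1/k+(m-1)/(k+b)>1/k$. In particular the minimizer is not constant, and the case $n=1$ holds. The cases $2\le n<m$ follow because (5) is nondecreasing in $m$. ∎

**The critical sequence.** Small $g$ are feasible, and feasibility is an open condition by continuity. Lowering $g$ cannot decrease any $k_h$, because $R_b$ is nonincreasing. Large $g$ make $k_{H-2}$ negative. So the feasible set is a bounded interval $(0,\gamma_c)$, where $\gamma_c=\gamma_c(b)$.

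For feasible $g$, the inequalities $k_h>0$ and $R_b(k)>1/k$ imply $k_{h+1}>g^2w_h/(4w_{h+1})$. As $g\uparrow\gamma_c$, the terms $k_1,\dots,k_{H-1}$ therefore have positive limits. The limit of $k_0$ is zero, since otherwise $\gamma_c$ would be feasible. For the rest of this subsection, $k_h$ denotes this limiting sequence.

**Lemma 2 (Monotonicity).** For any $Q,Q'$ and $x=Q-Q'$,

$$\langle x,G_0(Q)-G_0(Q')\rangle+b|x|_C^2\ge\alpha_bN_b(x)^2. \tag{9}$$

If $\delta=\infty$ and $\alpha_b\ge0$, then for every $y$,

$$|\langle y,G_b(Q)-G_b(Q')\rangle|\le3N_b(y)N_b(x). \tag{10}$$

*Proof.* With sums over $s\in\mathcal S_h$, define

$$Y_h^2=\sum_{s,a}d(s,a)x(s,a)^2,\quad Z_h^2=\sum_sd(s)\max_ax(s,a)^2,\quad W_h=\sum_sd(s)\operatorname{Var}_s(x).$$

Lemma 1 gives $Z_h^2\le R_b(k_h)(k_hY_h^2+bW_h)$ for $h\ge1$. By Young's inequality and (6),

$$\begin{aligned}\gamma_cw_hY_hZ_{h+1}&\le\frac{\gamma_c^2w_h^2R_b(k_{h+1})}{4w_{h+1}}Y_h^2+\frac{w_{h+1}}{R_b(k_{h+1})}Z_{h+1}^2\\&\le w_h(1-k_h)Y_h^2+w_{h+1}\big(k_{h+1}Y_{h+1}^2+bW_{h+1}\big).\end{aligned}$$

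Summing, with $k_0=0$ and $k_{H-1}=1$, gives

$$\gamma_c\sum_{h\le H-2}w_hY_hZ_{h+1}\le N_b(x)^2-bw_0W_0. \tag{11}$$

Also $\gamma_c^2w_hR_b(k_{h+1})=4w_{h+1}(1-k_h)\le4w_{h+1}$ and $k_{h+1}\le1$, so

$$\gamma_c^2\sum_{h\le H-2}w_hZ_{h+1}^2\le4N_b(x)^2. \tag{12}$$

We have $|V_Q-V_{Q'}|(s)\le\max_a|x(s,a)|$. Jensen's inequality and (2) then give

$$\sum_{s\in\mathcal S_h,\,a}d(s,a)\,[P(V_Q-V_{Q'})](s,a)^2\le Z_{h+1}^2.$$

By Cauchy–Schwarz, the left side of (9) is at least $N_b(x)^2-\gamma\sum_hw_hY_hZ_{h+1}$. Now (11) proves (9).

In (10), the terms without $P$ contribute at most $N_b(y)N_b(x)$. By (12) and $\gamma\le\gamma_c$, the remaining term contributes at most $2\|y\|_dN_b(x)$. ∎

For $\delta=\infty$, the left side of (9) equals $\langle x,G_b(Q)-G_b(Q')\rangle$.

**The extremal instance $\mathcal I_b$.** States at stage $h$ are words of length $h$ over $m$ actions, and action $a$ leads from $s$ to $sa$. Let $d$ be the occupancy measure of $p^\circ$ from the empty word. Put $v^0=\mathbf 1$, and $v^h=v(k_h)$ for $h\ge1$. Starting from $z(\varnothing)=1$, define for $s\in\mathcal S_h$

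$$\phi(s,a)=z(s)v^h_a,\qquad z(sa)=c_h\phi(s,a),\qquad c_h=\frac{\gamma_cw_hR_b(k_{h+1})}{2w_{h+1}},$$

with $c_{H-1}=0$. Set $r(s,a)=\phi(s,a)-\gamma z(sa)$. Since $\max_a\phi(s,a)=z(s)$, we have $Q^*=\phi$ and $\theta^*=1$.

For $x=\phi$, Lemma 1 is an equality at every state after the root. Young's inequality is an equality because $Z_{h+1}=c_hY_h$. Also $W_0=0$. So both sides of (11) equal $N_b(\phi)^2=\lambda_b>0$.

For $\theta\ge0$, we have $(Q_\theta-BQ_\theta)(s,a)=(\theta-1)(\phi(s,a)-\gamma z(sa))$. At stage $h$, moreover, $\sum d(s,a)\phi(s,a)z(sa)=c_hY_h^2=Y_hZ_{h+1}$. Therefore

$$\langle\phi,G_0(Q_\theta)\rangle=(\theta-1)\big(\alpha_b\lambda_b-b|\phi|_C^2\big),\qquad\theta\ge0. \tag{13}$$

Finally, $|\phi|_C>0$, because $c_0>0$ and $v^1$ is not constant.

### A.2 Proof of Theorem 1

Write $u=\theta-\theta^*$ and $x=Q_\theta-Q^*$.

**Part (i).** If $u(0)=0$, the solution is constant. Otherwise put $\ell=\|u(0)\|$. Every entry of $Cx$ is at most $L\|u\|$ in absolute value, so exact guidance gives

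$$\langle x,\Gamma(Q_\theta)\rangle\ge\frac{|x|_C^2}{\max\{1,L\|u\|/\delta\}}.$$

The assumption on $\beta$ implies $\beta(t)\langle x,\Gamma(Q_\theta)\rangle\ge b\min\{1,\ell/\|u\|\}\,|x|_C^2$. Since $G_0(Q^*)=0$, inequality (9) yields

$$\tfrac12\tfrac d{dt}\|u\|^2\le-\alpha_b\lambda_b\|u\|^2+b\,(1-\ell/\|u\|)_+\,|x|_C^2.$$

We have $b|x|_C^2\le c\|u\|^2$ for some constant $c$. Hence $\frac d{dt}(\|u\|-\ell)_+\le c(\|u\|-\ell)_+$ almost everywhere, and Grönwall's inequality gives $\|u\|\le\ell$ for all time. The last term of the display then vanishes, and (7) follows.

**Part (ii).** On $\mathcal I_b$, exact quadratic guidance adds $b|\phi|_C^2u$ to (13). Thus $\dot u=-\alpha_b\lambda_bu$ for $u\ge0$.

**Part (iii), sufficiency.** The map $\Gamma$ is the gradient of a convex function, so $\langle x,\Gamma(Q_\theta)\rangle\ge\langle x,\Gamma(Q^*)\rangle\ge-c\|u\|$ for a constant $c$. With $\kappa=\alpha_0\lambda_0>0$, inequality (9) gives

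$$\|u(t)\|\le e^{-\kappa t}\|u(0)\|+c\int_0^te^{-\kappa(t-\tau)}\beta(\tau)\,d\tau.$$

For fixed $t_0$, the integral over $[0,t_0]$ tends to zero. Splitting the rest into unit intervals bounds it by $(1-e^{-\kappa})^{-1}\sup_{\tau\ge t_0}\int_\tau^{\tau+1}\beta$. Letting $t_0\to\infty$ proves convergence.

**Part (iii), necessity.** Use $\mathcal I_0$ with $T=2\phi$, and put $\kappa=\alpha_0\lambda_0$. For $u\ge-1$,

$$\dot u=-\kappa u+\beta(t)f(1-u),\qquad f(y)=\sum_{s,a}\frac{w(s)d(s)}m(C\phi)(s,a)\,\psi_\delta\big(y\,(C\phi)(s,a)\big).$$

The function $f$ is Lipschitz, nondecreasing, and positive for $y>0$. Suppose every solution tends to zero. For large $t$ and any $t'>t$,

$$f(1/2)\int_t^{t'}\beta\le u(t')-u(t)+\kappa\int_t^{t'}u.$$

Taking $t'=t+1$ gives $\int_t^{t+1}\beta\to0$. If $\kappa=0$, letting $t'\to\infty$ also gives $\int_0^\infty\beta<\infty$.

Two distinct solutions never meet, and their difference $\Delta>0$ eventually satisfies $\dot\Delta\ge(-\kappa-\operatorname{Lip}(f)\beta)\Delta$. If $\kappa<0$, then $\Delta\to\infty$, because $t^{-1}\int_0^t\beta\to0$. If $\kappa=0$, then $\Delta$ stays bounded away from zero. Both cases contradict convergence, so $\alpha_0>0$. ∎

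**Finite Huber thresholds.** If $\alpha_0<0$, exact guidance on $\mathcal I_0$ gives $\dot u=|\kappa|u-\beta(t)f(u)$ for $u\ge0$. Here $f\le c\delta$, with $c$ independent of $\delta$. The solution diverges whenever $\sup_t\beta(t)<|\kappa|u(0)/(c\delta)$. So the required weight must grow linearly in $u(0)/\delta$.

### A.3 Explicit thresholds

**Proof of Corollary 1.** At $g=\gamma$, recursion (6) reads $k_h=1-c-\gamma^2/(4k_{h+1})$, where $c=m\gamma^2/(2b)$. These numbers are the pivots, taken from the bottom, of the symmetric tridiagonal $H\times H$ matrix with diagonal $(1-c,\dots,1-c,1)$ and off-diagonal entries $-\gamma/2$. They are all positive exactly when the matrix is positive definite. This holds on an open half-line $c<c^*$.

The adjacency matrix of a path with $n$ vertices has largest eigenvalue $2\cos(\pi/(n+1))$. Lowering the last diagonal entry to $1-c$ shows that $c^*\ge1-\gamma\cos(\pi/(H+1))$. The leading block of size $H-1$ shows that $c^*\le1-\gamma\cos(\pi/H)$. Set $\beta_c=m\gamma^2/(2c^*)$. ∎

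**Proof of Corollary 3.** The maximum defining $\gamma_\infty=\gamma_\infty(b)$ is attained at some $k_*\in(0,1)$, since the function tends to zero at both ends. For $w_h=\rho^h$ and $g=\sqrt\rho\,\gamma_\infty$, the map in (6) is nondecreasing and fixes $k_*$. Thus $k_h\ge k_*$ for every $h$, and $g$ is feasible.

Weights with $\alpha_b>0$ correspond, up to scale, to arbitrary choices of $k_0,\dots,k_{H-2}\in(0,1)$ through $w_{h+1}/w_h=\gamma^2R_b(k_{h+1})/[4(1-k_h)]$. Multiplying and regrouping gives

$$\frac{w_{H-1}}{w_0}=\frac{\gamma^2R_b(1)}{4(1-k_0)}\prod_{h=1}^{H-2}\frac{\gamma^2R_b(k_h)}{4(1-k_h)}.$$

Taking the infimum of each factor separately proves (8). The formulas for $b=0$ follow from $R_0(k)=m/(k\varepsilon)$.

For $\varepsilon=0$, we have $\min_{k>0}[k+g^2R_b(k)/4]=g+mg^2/(2b)$, attained at $k=g/2$. Hence

$$\gamma_\infty+\frac{m\gamma_\infty^2}{2b}=1. \tag{14}$$

It follows that $1/\gamma_\infty\le1+m/(2b)$, and Lemma 1 extends this inequality to all $\varepsilon$. For $b=mH$ and $\sqrt\rho=1+1/H$, we obtain $\gamma/\gamma_c\le(2H+1)/(2H+2)$. ∎

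**Proof of Corollary 2.** Define $Y,Z,W$ by summing over all states. Lemma 1 at $k_*$ gives

$$\gamma_\infty YZ\le(1-k_*)Y^2+\frac{Z^2}{R_b(k_*)}\le N_b(x)^2,\qquad\gamma_\infty^2Z^2\le4N_b(x)^2.$$

These inequalities replace (11) and (12), so Lemma 2 holds. The proofs of Theorems 1(i) and 2(i) use the stage structure only through that lemma.

Now suppose $\gamma_\infty<g<\gamma$. By (8) at discount $g$, equal weights make $g$ infeasible for large $H$. Hence $\gamma_c<\gamma$, and $\mathcal I_b$ diverges. Route its terminal transitions to a new state with one action, feature zero, and reward $-\gamma$, which returns to the root. Then $Q^*=\phi$ still holds. Give the new state mass one and divide $d$ by $H+1$. The resulting measure is stationary, and the drift is only rescaled by $1/(H+1)$. The last assertion follows from (14). ∎

### A.4 Persistent guidance

**Proof of Theorem 2.** By (9), the Lipschitz map $F(\theta)=J^\top G_b(Q_\theta)$ is strongly monotone with modulus $\alpha_b\lambda_b$. So $\theta\mapsto\theta-\eta F(\theta)$ is a contraction for small $\eta>0$, and $F$ has a unique zero $\theta_b$. Differentiating $\|\theta-\theta_b\|^2$ gives the rate.

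For any $U=Q_\theta$, put $x=Q_{\theta_b}-U$. Then $\langle x,G_b(Q_{\theta_b})\rangle=0$, and (9) and (10) give

$$\begin{aligned}\alpha_bN_b(x)^2&\le-\langle x,G_b(U)-G_b(Q^*)\rangle-\langle x,G_b(Q^*)\rangle\\&\le N_b(x)\big(3N_b(U-Q^*)+\sqrt b\,|T-Q^*|_C\big).\end{aligned}$$

The triangle inequality proves (i).

For (ii), take $x=Q_{\theta_b}-Q^*$ and apply (9) at level $b_c$:

$$0=\langle x,G_b(Q_{\theta_b})\rangle\ge(b-b_c)|x|_C^2-b\,|x|_C\,|T-Q^*|_C.$$

This proves the bound. On $\mathcal I_{b_c}$ with $T=2\phi$, Eq. (13) gives $F(1+u)=|\phi|_C^2[(b-b_c)u-b]$ for $u\ge0$. Its zero $u=b/(b-b_c)$ attains equality. ∎

**Policy improvement without advice.** With $T=0$, one-hot features, and $p(a\mid s)=d(s,a)/d(s)>0$, the equilibrium satisfies

$$p(a\mid s)(BQ-Q)(s,a)=\frac{b}{|\mathcal A(s)|}(CQ)(s,a).$$

The right side is nonnegative at a greedy action, so $V_Q(s)\le(BQ)(s,\pi(s))$ for a greedy policy $\pi$. Summing over actions gives $V_Q(s)\ge\sum_ap(a\mid s)(BQ)(s,a)$. Backward induction yields $V^\pi\ge V_Q\ge V^p$.

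### A.5 Sampled training

Write $\mathbb E_n$ for expectation given the history before episode $n$. Then $\bar G_n=\mathbb E_n\widehat G_n$ equals $G_{\beta_n}(Q_{\theta_n})$ for the measure $d_n$.

**Proof of Theorem 3.** Let $u_n=\theta_n-\theta^*$, $x=Q_{\theta_n}-Q^*$, $N=N_{b,n}(x)$, and $\hat g=J^\top\widehat G_n$. By (9),

$$\mathbb E_n\langle u_n,\hat g\rangle\ge\alpha_bN^2-\sqrt b\,\zeta N.$$

Since $\|\phi\|\le1$,

$$\|\hat g\|\le\sigma+b\zeta+\sum_hw_h\Big[|x(s_h,a_h)|+\gamma\max_a|x(s_{h+1},a)|+b\sqrt{\operatorname{Var}_{s_h}(x)}\Big],$$

where the terminal term is zero. Jensen's and Minkowski's inequalities, together with (12), give

$$(\mathbb E_n\|\hat g\|^2)^{1/2}\le\sigma+b\zeta+(2+\sqrt{1+b})N.$$

Expand $\|u_n-\eta\hat g\|^2$, and use the bound on $\eta$ and $2\sqrt b\,\zeta N\le\alpha_bN^2/2+2b\zeta^2/\alpha_b$. This gives

$$\mathbb E_n\|u_{n+1}\|^2\le\|u_n\|^2-\eta\alpha_bN^2+\frac{2\eta b\zeta^2}{\alpha_b}+2\eta^2(\sigma+b\zeta)^2.$$

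Taking expectations and summing proves the claim. ∎

**Proof of Theorem 4.** Put $e_n=Q_{\theta_n}-Q^\dagger$.

*Drift.* Lemma 1 at $k=1$ gives $N_{b,n}(x)^2\ge d_{\min}(\min_hw_h)\|x\|^2/(mR_b(1))$. In case (b), Theorem 2 with one-hot features therefore shows that $Q^\dagger$ exists and is unique. In all three cases there are $a,c>0$, independent of the network, such that

$$\langle e_n,\bar G_n\rangle\ge2a\|e_n\|^2-\frac c{n+1},\qquad\|\bar G_n\|\le c\Big(\|e_n\|+\frac1{\sqrt{n+1}}\Big),\qquad\|\widehat G_n\|\le c(1+\|e_n\|). \tag{15}$$

In (a) and (b), the first bound follows from (9) and $G_b(Q^\dagger)=0$. In (c), use (9) at level zero, the monotonicity of $\Gamma$, and Young's inequality on $\beta_n\langle e_n,\Gamma(Q^*)\rangle$. The other two bounds follow from Lipschitz continuity and bounded rewards.

*Wide networks.* By the law of large numbers, $J_{\theta_0}J_{\theta_0}^\top$ converges in probability to a deterministic matrix $K$. It dominates the contribution of the output weights, whose entries are

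$$\mathbf 1_{a=a'}\,\mathbb E[\tanh(\omega^\top\xi_s)\tanh(\omega^\top\xi_{s'})].$$

A null vector of this matrix would give a nonzero $z$ with $\sum_sz_s\tanh(\omega^\top\xi_s)=0$ for every $\omega$. But for a continuous nonpolynomial activation, the units with biases span a dense subspace of the continuous functions on any compact set (Leshno et al., 1993). So no such $z$ exists, and $K\succ0$.

The Hessian of each output is block diagonal over neurons, with blocks of norm $O((1+|o_{ia}|)/\sqrt M)$. The largest initial $|o_{ia}|$ is $O(\sqrt{\log M})$ in probability. On a ball of any fixed radius around $\theta_0$, the Lipschitz constant $\nu$ of $J_\theta$ therefore tends to zero in probability. So does $\sup_\theta\|J_\theta J_\theta^\top-K\|$ on that ball.

*Localization.* Since $\mathbb E\,Q_{\theta_0}(s,a)^2\le1$, we can choose $D_0$, independent of $M$, with $\Pr(\|e_0\|>D_0)\le p_0/3$. Let $\Lambda=(\|K\|+1)^{1/2}$. For a radius $D$ chosen below, let $\tau$ be the first $n$ with $\|\theta_n-\theta_0\|>D$, and put $D_1=1+D_0+\Lambda D$.

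Let $E_0$ be the event that $\|e_0\|\le D_0$ and that, on the ball of radius $D+c\Lambda D_1$ around $\theta_0$,

$$\nu D_1\le1,\qquad\|J_\theta J_\theta^\top-K\|\le\min\Big\{1,\frac{a}{2c\|K^{-1}\|}\Big\}.$$

This event depends only on $\theta_0$. For fixed $D$ and large $M$, its probability is at least $1-2p_0/3$.

*Contraction.* Take $\eta_n\le1$, and work on $E_0\cap\{\tau>n\}$. There $1+\|e_n\|\le D_1$, so $\theta_{n+1}$ lies in the larger ball. Taylor's theorem gives

$$e_{n+1}=e_n-\eta_nJ_{\theta_n}J_{\theta_n}^\top\widehat G_n+\chi_n,\qquad\|\chi_n\|\le\tfrac12c^2\Lambda^2\eta_n^2(1+\|e_n\|).$$

Let $\mathcal L_n=e_n^\top K^{-1}e_n$. By (15) and the kernel bound,

$$\mathbb E_n\mathcal L_{n+1}\le\mathcal L_n-2a\eta_n\|e_n\|^2+\frac{c_1\eta_n}{n+1}+c_1\eta_n^2(1+\|e_n\|^2),$$

where $c_1$ depends only on $a$, $c$, and $K$. Choose $\bar\eta=2/(a\lambda_{\min}(K))$. Then choose $n_0\ge2$ so that $\eta_0\le\min\{1,a/c_1\}$. For $X_n=\mathbf 1_{E_0\cap\{\tau>n\}}\mathcal L_n$, we obtain

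$$\mathbb E_nX_{n+1}\le\Big(1-\frac2{n+n_0}\Big)X_n+\frac{c_2}{(n+n_0)^2}.$$

Induction gives $\mathbb EX_n\le c_3/(n+n_0)$, where $c_3=\max\{c_2,n_0\|K^{-1}\|D_0^2\}$ does not depend on $D$ or $M$. The process $X_n+\sum_{j\ge n}c_2/(j+n_0)^2$ is a nonnegative supermartingale whose mean tends to zero. Hence $X_n\to0$ almost surely.

*Remaining in the ball.* On $E_0$, split $\theta_{n\wedge\tau}-\theta_0$ into its drift and its martingale part. By (15) and the bound on $\mathbb EX_n$, the expected length of the drift is $O(\sum_j(j+1)^{-3/2})$. The second moment of the martingale is $O(\sum_j\eta_j^2)$. Both bounds are uniform in $n$, $D$, and $M$. Therefore

$$\mathbb E\big[\mathbf 1_{E_0}\|\theta_{n\wedge\tau}-\theta_0\|\big]\le c_4,$$

and Markov's inequality gives $\Pr(E_0\cap\{\tau<\infty\})\le c_4/D$.

Choose $D=3c_4/p_0$, and then take $M$ large. The event $E=E_0\cap\{\tau=\infty\}\cap\{X_n\to0\}$ has probability at least $1-p_0$. Since $\mathbf 1_E\|e_n\|^2\le\|K\|X_n$, both conclusions follow. ∎
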